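# Discounting under Dynamic Temporal Uncertainty: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jayram, and Narayanaswamy (2013) bound the average regret of an online algorithm that discounts pessimistic reward predictions by a quantity they call the effective uncertainty. We give a shorter proof. It establishes one inequality for the discounted regret seen from a given starting time, and adds this inequality over all integer starting times, including those before the process begins. Every step then receives the same weight, so there is no boundary term to estimate and no series to evaluate. The proof covers every delay and every finite horizon, and it removes an additive term from the original bound. The improved bound is asymptotically attained when the uncertainty is constant.

---

A battery controller in a renewable energy system acts on forecasts of wind, demand and prices, and these forecasts sharpen as the relevant hour approaches. Garg, Jayram, and Narayanaswamy (2013), henceforth GJN, model this situation as a Markov Decision Process (MDP) with *dynamic temporal uncertainty*. Their main result, Theorem 1 of their paper, bounds the *undiscounted* regret of a controller that repeatedly maximizes a *discounted* sum of worst case rewards.

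Their proof mixes two inequalities with weights $1-\gamma$ and $\gamma$, telescopes a potential, charges prediction errors to both the online and the offline path, and evaluates a truncated double sum. This leaves a remainder, which is discarded by taking the horizon large and padding the start with zero rewards. The argument is written out for delay $\rho=1$.

We keep the two plans that GJN use for comparison, namely the previous plan and a plan that joins the offline path, and replace the accounting built on them. Specifically, we

- prove their theorem by adding shifted copies of a single inequality,
- handle all delays and horizons in the same few lines, without padding,
- and show that the term $g(0)$ in their bound can be dropped.

No outside result is used.

## The MDP model with predictions

The model is that of GJN. There are finite sets of states, actions and disturbances, and a deterministic transition map $\sigma$. An **edge** $e=(x,u)$ consists of a state and an action available there, and it leads to $\sigma(x,u)$. Play starts in a state $x_1$ and lasts for $T$ steps. Taking $e$ at step $s$ earns the **realized reward**
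$$\bar r_s(e)=r_s(e,w_s),$$
where $w_s$ is the disturbance at that step and $r_s$ takes values in $[0,1]$.

Before acting at time $t$, the online algorithm sees a set $\mathcal W_{t,s}$ of possible disturbances for each step $s\ge t$. An adversary chooses these sets and the disturbances, subject only to
$$\mathcal W_{1,s}\supseteq \mathcal W_{2,s}\supseteq\dots\supseteq \mathcal W_{s,s}\ni w_s .$$
The **strong offline** algorithm also starts at $x_1$, but knows all the $w_s$ in advance. Let $\mathrm{on}_s$ and $\mathrm{off}_s$ be the realized rewards of the two algorithms at step $s$, and let $ON$ and $OFF$ be their totals. The **average regret** is $(OFF-ON)/T$.

The MDP is **$\rho$-delayed**, for an integer $\rho\ge1$, if any state can be reached from any state in exactly $\rho$ steps. When staying put is allowed, as it is for a battery, this just says that the diameter is at most $\rho$. The last section shows that the word "exactly" is needed in general.

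## Quantifying the prediction error

The **estimated reward** of edge $e$ at step $s$, as seen at time $t\le s$, is
$$r_{t,s}(e)=\min_{w\in\mathcal W_{t,s}} r_s(e,w).$$
Since the sets shrink, estimates can only rise:
$$0\le r_{1,s}(e)\le r_{2,s}(e)\le\dots\le r_{s,s}(e)\le \bar r_s(e)\le 1. \tag{1}$$
The **uncertainty function** $g(k)$ is the largest value of $r_s(e,w)-r_s(e,w')$ over all edges $e$, all times with $0\le s-t\le k$, and all $w,w'\in\mathcal W_{t,s}$. Hence
$$r_{t,s}(e)\ge \bar r_s(e)-g(k)\qquad\text{whenever } 0\le s-t\le k. \tag{2}$$

Set $h(k)=1$ for $0\le k<\rho$ and $h(k)=g(k)$ for $k\ge\rho$. For a discount factor $0\le\gamma<1$, with the convention $0^0=1$, define
$$\theta=\frac{\sum_{k\ge0}\gamma^k h(k)}{\sum_{k\ge0}\gamma^k}. \tag{3}$$
The **effective uncertainty** of GJN is $\eta_{g,\rho}(\gamma)=g(0)+\theta$.

## Discounting from every starting time

A **plan** at time $t$ is a path $(p_t,\dots,p_T)$ of edges beginning at the online algorithm's current state.

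> **Algorithm 1** (GJN). At each time $t$, choose a plan that maximizes the *anticipated reward*
> $$\sum_{s=t}^T\gamma^{s-t}\,r_{t,s}(p_s),$$
> breaking ties arbitrarily, and take its first edge.

**Theorem 1.** *Consider a $\rho$-delayed MDP with rewards in $[0,1]$ and uncertainty function $g$. For every horizon $T\ge1$ and every $0\le\gamma<1$, the average regret of Algorithm 1 against the strong offline algorithm satisfies*
$$\frac{OFF-ON}{T}\;\le\;\theta\;=\;\eta_{g,\rho}(\gamma)-g(0)\;\le\;\eta_{g,\rho}(\gamma).$$

*Proof.* Let $V_t$ be the maximum anticipated reward at time $t$, and let $V_{T+1}=0$. The plan chosen at time $t$, without its first edge, is a plan at time $t+1$. So (1) gives $V_t\le \mathrm{on}_t+\gamma V_{t+1}$, and by iteration
$$V_t\le\sum_{s=t}^T\gamma^{s-t}\,\mathrm{on}_s. \tag{4}$$

Now fix any integer $t\le T$, *possibly zero or negative*, and put $\tau=\max(t,1)$. Some plan at time $\tau$ agrees with the offline path at all steps $s\ge t+\rho$. If $t\le0$, take the offline path itself. If $t\ge1$, spend $\rho$ steps joining it (any plan will do when $t+\rho>T$).

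At each step $s\ge\tau$, this plan has estimated reward at least $\mathrm{off}_s-h(s-t)$. For $s-t<\rho$ this holds because estimates are nonnegative, and otherwise it is (2) with $k=s-t\ge s-\tau$. Thus $V_\tau\ge\sum_{s=\tau}^T\gamma^{s-\tau}(\mathrm{off}_s-h(s-t))$. Comparing with (4) at time $\tau$ and multiplying by $\gamma^{\tau-t}$, we get
$$\sum_{s=\max(t,1)}^T\gamma^{s-t}\,(\mathrm{off}_s-\mathrm{on}_s)\;\le\sum_{s=\max(t,1)}^T\gamma^{s-t}\,h(s-t). \tag{5}$$

Add (5) over all integers $t\le T$; the sums converge absolutely because $\gamma<1$. For each $s\in\{1,\dots,T\}$, the lag $k=s-t$ takes each of the values $0,1,2,\dots$ exactly once. Therefore
$$(OFF-ON)\sum_{k\ge0}\gamma^k\;\le\;T\sum_{k\ge0}\gamma^k h(k).\qquad\square$$

The starting times $t\le0$ are what remove the boundary term. Without them, the weight of step $s$ would fall short by a fraction $\gamma^s$, which is the origin of the remainder in equation (7) of GJN. They can be included because both algorithms start in the same state.

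When short term predictions are exact, the same proof also bounds the competitive ratio.

**Theorem 2.** *Let $L\ge\rho$, and suppose that $g(k)=0$ for $k\le L$ and $g(k)=1$ for $k>L$. Then $\theta=1-\gamma^\rho+\gamma^{L+1}$, and Algorithm 1 satisfies*
$$OFF-ON\le\theta\cdot OFF\le \theta\, T.$$
*If $L\ge2$ and $\gamma=1-(\ln L)/L$, then $\theta\le(\rho\ln L+1)/L$.*

*Proof.* Here $h(k)=0$ for $\rho\le k\le L$ and $h(k)=1$ otherwise, which gives the value of $\theta$. Since $h$ takes only the values $0$ and $1$ and estimates are nonnegative, the plan in the preceding proof has estimated reward at least $\mathrm{off}_s-h(s-t)\,\mathrm{off}_s$ at step $s$. So (5) holds with $h(s-t)\,\mathrm{off}_s$ in place of $h(s-t)$, and adding over $t$ gives $OFF-ON\le\theta\cdot OFF$. For the last claim, use $1-\gamma^\rho\le\rho(1-\gamma)$ and $\gamma^{L+1}\le e^{-L(1-\gamma)}=1/L$. $\square$

For fixed $\rho$ and growing $L$, the average regret is thus $O\big(\frac{\log L}{L-\rho+1}\big)$ and the competitive ratio is $1+O\big(\frac{\log L}{L-\rho+1}\big)$. These are the upper bounds in Theorem 2 of GJN.

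## Discussions and Conclusions

A small example shows that the proof loses nothing when the uncertainty is constant. Fix $0<\gamma<1$ and $0\le\delta<1$, and put $c=\gamma^\rho(1-\delta)$. The states $0,1,\dots,\rho$ lie on a line, each step stays put or moves to a neighbor, and play starts at $0$. The loop at $0$ pays $c$ with certainty. The loop at $\rho$ is always predicted to pay either $1-\delta$ or $1$, and in fact pays $1$. All other edges pay nothing. Thus $g\equiv\delta$ and $\theta=1-c$.

Suppose the algorithm is at $0$ with $n$ steps left. Staying there has anticipated reward $c\sum_{k=0}^{n-1}\gamma^k$. A plan that leaves $0$ and never uses the loop at $\rho$ is strictly worse. If a plan first uses that loop at lag $j+\rho$, then its preceding $\rho$ steps pay nothing, so its anticipated reward is at most
$$c\sum_{k=0}^{j-1}\gamma^k+(1-\delta)\sum_{k=j+\rho}^{n-1}\gamma^k=c\sum_{k=0}^{n-\rho-1}\gamma^k,$$
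which is again strictly worse. The algorithm therefore never moves, and $ON=cT$, while $OFF\ge T-\rho$. This proves the following.

**Theorem 3.** *For all $\rho,T\ge1$, $0<\gamma<1$ and $0\le\delta<1$, there is a $\rho$-delayed instance with $g\equiv\delta$ on which Algorithm 1 has average regret at least $\theta-\rho/T$.*

We do not claim tightness for other uncertainty functions.

**The meaning of delay:** GJN describe $\rho$ as the number of steps needed to travel between states, and their proof uses it to meet the offline path at a prescribed time. Our definition makes this use explicit. If waiting is forbidden and $\rho$ is read only as a shortest path diameter, their bound can fail.

To see this, take three states $A,B,C$, where each step must move to one of the other two states. Let predictions be exact and $\gamma=1/2$, so that $\rho=1$ would give $\eta_{g,\rho}(\gamma)=1/2$. Start at $C$, and assign time dependent rewards along two routes. The route $C,A,B,A,\dots$ pays $1,\frac13,\frac13,\dots$, the route $C,B,A,B,\dots$ pays $0,1,1,\dots$, and all other moves pay nothing.

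The algorithm starts on the first route, since a plan whose first step is unpaid anticipates less than $1$. Leaving that route later begins with two unpaid steps, and $\gamma^2<\frac13$, so it never leaves. Its average regret tends to $2/3>1/2$.

**Prior work:** The model, Algorithm 1, the bound $\eta_{g,\rho}(\gamma)$ and both comparison plans are taken from GJN. Theirs is the only earlier proof of the theorem that we know. The same authors studied the storage application in (Narayanaswamy, Garg, and Jayram 2012). Reward maximization with exact lookahead was treated earlier through benefit task systems (Jayram et al. 2001), where, to our recollection, the discounting rule and its telescoping analysis already appear.

Reusing the tail of the previous plan, as in (4), is standard in the analysis of rollout algorithms (Bertsekas, Tsitsiklis, and Wu 1997) and of model predictive control (Mayne et al. 2000). Recovering an undiscounted sum from discounted ones is also a familiar device. Liu and Su (2020) add discounted gaps over the steps of the horizon, at the price of a boundary error of $1/(1-\gamma)$, and Ahn et al. (2024) give a related conversion for online linear optimization. Other recent work on MDPs with lookahead (Merlis, Baudry, and Perchet 2024; Zhang, Nakahira, and Qu 2025) concerns different algorithms and assumptions.

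Our contribution is the observation that (5) holds for every integer starting time. The regret bound, in the quotient form (3), is then just the sum of these inequalities.
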